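\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{theorem}[equation]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title[The exact Hausdorff condition in a uniqueness theorem]{The exact Hausdorff condition in a uniqueness theorem for analytic functions, with an application to de-noising}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The recovery of an analytic signal from noisy samples leads to the question of the sequences along which a nonzero function can tend to zero. We consider functions of the Hardy space $H^p$, $0<p<\infty$, in the unit ball of $\mathbb C^n$, $n\ge1$, whose dilations converge at a prescribed rate $\omega$. Suppose that a sequence approaches every point of a boundary set of positive Hausdorff content with gauge $t^{2n-1}g(t)$, where $g$ is non-increasing. Under one growth restriction on $g$ and the approach regions, we prove that this assumption always forces uniqueness if and only if $\int_0 d\omega/(\omega g)=\infty$. We also give a stability estimate whose exponent is sharp, for the worst sets, up to a constant factor. An application to de-noising follows.
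\end{abstract}

\maketitle

\section{Introduction.}

This paper is about theorems which deduce $f\equiv0$ from $f(\xi_j)\to0$. A.~Vagharshakyan \cite{V} gave such a theorem for analytic functions in the unit disk with
\begin{equation}\label{dir}
\int_{|z|<1}|f'(z)|^2(1-|z|)^\alpha\,dx\,dy<\infty,\qquad 0\le\alpha<1.
\end{equation}
He assumes that the non-tangential limit points of $\{\xi_j\}$ form a set of positive Hausdorff content for some gauge $h(t)=o(t\log\frac1t)$.

We find the exact form of this theorem. Consider the class \eqref{dir} and gauges such that $h(t)/t$ is non-increasing and $h(t)=O(t^\beta)$ for some $\beta>\alpha$. Then the theorem holds if and only if $\int_0dt/h(t)=\infty$. This is a special case of a criterion (Theorems \ref{main} and \ref{dirichlet}) which covers every dimension, every $0<p<\infty$, arbitrarily weak smoothness and tangential approach, subject to the growth restriction \eqref{R}. The criterion comes from a two-sided estimate for functions that are merely small on the boundary set (Theorem \ref{two}). It decides which gauges guarantee uniqueness, and does not classify individual sequences.

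Capacitary uniqueness conditions for Dirichlet spaces in the disk are given in \cite{C1,KM,Ke,BEK}, and Malliavin \cite{M} characterized the boundary uniqueness sets by a special capacity. The test $\int_0dt/h=\infty$ is due to Ahern \cite{Ah} and Shapiro \cite{Sh}, who showed that it decides whether all Carleson sets are $h$-null. These are the boundary zero sets of analytic Lipschitz functions \cite{C1}. For other uniform moduli of continuity see \cite{Shi,BBC}. Thus in the disk the test is known for uniformly smooth functions, and its necessity for \eqref{dir} follows from those papers. In several variables, sufficient conditions for smooth zero sets are given in \cite{CC}, and zero sets of full dimension $2n-1$ go back to Stens{\o}nes Henriksen \cite{H}.

To our knowledge three things are new here: the sufficiency of the test under smoothness in the mean, its necessity for $n\ge2$, and the two-sided estimate, even for $n=1$. Lemma \ref{limits} is a tangential convergence result in the tradition of \cite{NRS}. The use of rotated homogeneous polynomials and of a square root integral in Lemma \ref{mart} is borrowed from Aleksandrov's constructions of inner functions, see \cite{R2}. Related singular pluriharmonic measures are built in \cite{D}.

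\section{Auxiliary results}

Let $B$ be the unit ball of $\mathbb C^n$, $S$ its boundary and $\sigma$ the normalized measure on $S$. Put $d(z,w)=|1-\langle z,w\rangle|$, and for $\zeta\in S$ put
\[
Q(\zeta,t)=\{\eta\in S: d(\eta,\zeta)<t\},\qquad
\Delta(\zeta,t)=\{\eta\in S:|\eta-\zeta|<t\}.
\]
Clearly $|d(z,\zeta)-d(w,\zeta)|\le|z-w|$. We use the following standard facts, see \cite[Chapter 5]{R1}. The function $\sqrt d$ is a metric on $S$. For $t\le2$ we have $\sigma(Q(\zeta,t))\asymp t^n$ and $\sigma(\Delta(\zeta,t))\asymp t^{2n-1}$. If $u\in H^p$, $0<p<\infty$, then
\[
\mathcal Mu(\eta)=\sup\{|u(z)|:d(z,\eta)<2(1-|z|)\}
\]
satisfies $\|\mathcal Mu\|_p\le C\|u\|_p$. In particular $|u(z)|\le C\|u\|_p(1-|z|)^{-n/p}$. Also, $\log|u|$ is majorized by the Poisson integral of its boundary values.

\begin{definition}
A \emph{gauge} is a continuous non-decreasing function $h(t)=t^{2n-1}g(t)$ with $h(0+)=0$, where $g$ is non-increasing and $g(t)=1$ for $t\ge1$. For $E\subset S$ put
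\[
M_h(E)=\inf\Big\{\sum h(t_i):E\subset\bigcup\Delta(\zeta_i,t_i),\ t_i\le1\Big\}.
\]
\end{definition}

The condition at $t\ge1$ is only a normalization. For fixed $a\ge1$,
\begin{equation}\label{cover}
M_h(Q(\zeta,at))\le C_at^ng(t),\qquad t>0.
\end{equation}
This is trivial for $t>1$. For $t\le1$ take a maximal $t$-separated subset of $Q(\zeta,at)$. The caps of radius $t/2$ about its points are disjoint and lie in $Q(\zeta,(a+1)t)$, so there are at most $C_at^{1-n}$ points.

\begin{definition}
A \emph{modulus} is a continuous strictly increasing function $\omega$ on $[0,1]$ with $\omega(0)=0$, $\omega(1)=1$ and $\omega(t)/t$ non-increasing. We put $\omega(t)=1$ for $t>1$. Write $f_r(z)=f(rz)$, and let $f=\sum P_l$ be the homogeneous expansion. The classes $H^p_\omega$, $\Lambda_\omega$, $\mathcal D_\omega$ consist of the analytic functions in $B$ for which, respectively,
\begin{align*}
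\|f\|_{p,\omega}&=\|f\|_p+\sup_{0<t\le1}\frac{\|f-f_{1-t}\|_p}{\omega(t)},\\
\|f\|_{\Lambda_\omega}&=\|f\|_\infty+\sup_{z\ne w}\frac{|f(z)-f(w)|}{\omega(|z-w|)},\\
\|f\|_{\mathcal D_\omega}^2&=|f(0)|^2+\sum_{l\ge1}\frac{\|P_l\|_2^2}{\omega(1/l)^2}
\end{align*}
is finite.
\end{definition}

Every modulus satisfies
\begin{equation}\label{mod}
\min(1,t/s)\le\omega(t)/\omega(s),\qquad s,t>0.
\end{equation}
Since $1-(1-t)^l\le\min(1,lt)$, this gives $\mathcal D_\omega\subset H^2_\omega$. Also $\|f\|_{p,\omega}\le\|f\|_{\Lambda_\omega}$ for all $p$.

For $x\ge0$ define $\tau(x)\in(0,1]$ by $\omega(\tau(x))=e^{-x}$. Then
\begin{equation}\label{tau}
\tau(y)\le e^{x-y}\tau(x),\qquad y\ge x.
\end{equation}
The function $G(x)=g(\tau(x))\ge1$ is non-decreasing. For $0\le\eps\le1$ put
\[
J(\eps)=\int_0^{\log(1/\eps)}\frac{dx}{G(x)}
=\int_{\omega^{-1}(\eps)}^1\frac{d\omega(t)}{\omega(t)g(t)}.
\]

\begin{definition}
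Let $\psi$ be non-decreasing on $(0,1]$, with $\psi(t)\ge3t$. For $\zeta\in S$ put
\[
\Omega(\zeta)=\{z\in B:d(z,\zeta)<\psi(1-|z|)\}.
\]
For a sequence $\xi=\{\xi_j\}$ in $B$, let $E_\psi(\xi)$ be the set of those $\zeta\in S$ which are limits of a subsequence lying in $\Omega(\zeta)$.
\end{definition}

Our growth restriction is that, for some $A$ and some $0\le\gamma<p$,
\begin{equation}\label{R}
\Big(\frac{\psi(t)}t\Big)^ng(\psi(t))\le A\,\omega(t)^{-\gamma},\qquad 0<t\le1.
\end{equation}
For $\psi(t)=3t$ it just says that $g=O(\omega^{-\gamma})$.

The positive constants $c,C$ depend only on $n$, and also on $p,\gamma,A$ where \eqref{R} is assumed. Constants such as $C_l$, $C_m$ may depend on their index and on all the fixed data, but never on $f$, $E$ or $\eps$.

\begin{lemma}\label{limits}
Assume \eqref{R}. Put $\delta=(p-\gamma)/(p+1)$, $t_k=\tau(k)$ and $r_k=1-t_k$. Let $\|f\|_{p,\omega}\le1$. For each $l\ge1$ there is a set $Y_l\subset S$ with $M_h(Y_l)\le Ce^{-\delta l}$ and the following property. If $\zeta\in S\setminus Y_l$, then $f(z)$ has a limit $f^*(\zeta)$ as $z\to\zeta$ in $\Omega(\zeta)$, and
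\[
|f(r_k\eta)-f^*(\zeta)|\le C_le^{-\delta k},\qquad k\ge1,\quad\eta\in\Delta(\zeta,t_k/2).
\]
\end{lemma}

\begin{proof}
For $j\ge0$ put $u_j=f-f_{r_j/r_{j+1}}$ and
\[
\varphi_j(z)=u_j(r_{j+1}z)=f(r_{j+1}z)-f(r_jz).
\]
Then $f=f(0)+\sum\varphi_j$ in $B$. Since $r_j/r_{j+1}\ge r_j$, we have $\|u_j\|_p\le e^{-j}$. So the set $O_j=\{\mathcal Mu_j>e^{-\delta j}\}$ has measure at most $Ce^{-(1-\delta)pj}$.

Write points of $B$ as $w=(1-s)w'$ with $w'\in S$. Call $w$ \emph{bad} if $s\ge t_{j+1}/2$ and $|u_j(w)|>e^{-\delta j}$. In that case $Q(w',s)\subset O_j$. Let $Z_j$ be the set of $\zeta\in S$ such that $d(w,\zeta)<2\psi(s)$ for some bad $w$.

By Vitali's lemma there are bad points $w_i$ with disjoint balls $Q(w_i',s_i)$, such that the ball $Q(w',s)$ of any bad point meets one of them with $s\le2s_i$. Put $s_i^*=\min(1,2s_i)\ge t_{j+1}$. The balls $Q(w_i',C\psi(s_i^*))$ cover $Z_j$. By \eqref{cover} and \eqref{R},
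\[
M_h(Z_j)\le Ce^{\gamma j}\sum_is_i^n\le Ce^{\gamma j}\sigma(O_j)\le Ce^{-\delta j}.
\]
Take $Y_l=\bigcup_{j\ge l}Z_j$, and let $\zeta\notin Y_l$. We claim that
\begin{equation}\label{phi}
|\varphi_j(z)|\le C_le^{-\delta j}\quad\text{if }z\in\Omega(\zeta),\text{ or if }z\in\mathbb C^n,\ |z-\zeta|\le t_{j+1}/2.
\end{equation}
Put $w=r_{j+1}z$ and $s=1-|w|$. In the first case $s\ge\max(1-|z|,t_{j+1})$ and $d(w,\zeta)<\psi(s)+s$. In the second case $s\ge t_{j+1}/2$ and $d(w,\zeta)\le3t_{j+1}/2\le3s$. So for $j\ge l$ the point $w$ is not bad, which gives \eqref{phi}. For $j<l$ use the pointwise bound for $H^p$ functions.

By \eqref{phi} the series converges uniformly in $\Omega(\zeta)$. Hence the limit exists, and $f^*(\zeta)=f(0)+\sum\varphi_j(\zeta)$. If $j<k$ and $|\eta-\zeta|<t_k/2$, then the Schwarz lemma, \eqref{phi} and \eqref{tau} give
\[
|\varphi_j(\eta)-\varphi_j(\zeta)|\le2C_le^{-\delta j}t_k/t_{j+1}\le2C_le^{-\delta j}e^{j+1-k}.
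\]
Sum over $j<k$, using $\delta<1$, and add $\sum_{j\ge k}|\varphi_j(\zeta)|$.
\end{proof}

The remaining lemmas prepare the examples and do not use \eqref{R}. The first is the theorem of Ryll and Wojtaszczyk \cite{RW}. For $n=1$ one takes $P=z^N$.

\begin{lemma}\label{rw}
For every $N\ge1$ there is a homogeneous analytic polynomial $P$ of degree $N$ with $|P|\le1$ on $S$ and $\|P\|_2\ge c$.
\end{lemma}

For a function $a$ on $S$ put $[a]=\sup_{\zeta\ne\eta}|a(\zeta)-a(\eta)|/\sqrt{d(\zeta,\eta)}$.

\begin{lemma}\label{kernel}
Let $W$ be a homogeneous analytic polynomial of degree $N\ge2$ with $|W|\le1$ on $S$. Then $[W]\le12\sqrt N$. If $[a]<\infty$, there is a function $\Phi$, analytic near $\overline B$, such that
\[
|\Phi-aW|\le C[a]/\sqrt N\quad\text{on }S,
\]
and such that, whenever $s\ge0$ and $a=0$ on $Q(\zeta,s)$,
\[
|\Phi(\zeta)|+N^{-1}|\nabla\Phi(\zeta)|\le C\|a\|_\infty(1+Ns)^{-3}.
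\]
\end{lemma}

\begin{proof}
Let $r=1-1/N$, so that $r^N\ge1/4$. We have $d(r\zeta,r\eta)\le1-r^2+d(\zeta,\eta)$. The Schwarz--Pick lemma \cite[Theorem 8.1.4]{R1} gives
\[
|W(r\zeta)-W(r\eta)|^2\le4\Big(1-\frac{(1-r^2)^2}{d(r\zeta,r\eta)^2}\Big)\le8Nd(\zeta,\eta),
\]
and the first claim follows by homogeneity.

Let $(x)_N=x(x+1)\cdots(x+N-1)$ and
\[
\mathcal K(z,\eta)=\frac{(n)_N}{(n+3)_N\,r^N}\,(1-r\langle z,\eta\rangle)^{-n-3}.
\]
The term of degree $N$ in this kernel equals that of the Cauchy kernel $(1-\langle z,\eta\rangle)^{-n}$. Therefore $\int\mathcal K(z,\eta)W(\eta)\,d\sigma(\eta)=W(z)$ on $\overline B$. The numerical factor is at most $CN^{-3}$, and $|1-r\langle\zeta,\eta\rangle|\ge\max(1/N,d(\zeta,\eta)/2)$. Thus on $S\times S$
\[
|\mathcal K|+N^{-1}|\nabla_z\mathcal K|\le CN^n(1+Nd)^{-n-3}.
\]
Put $\Phi(z)=\int\mathcal K(z,\eta)a(\eta)W(\eta)\,d\sigma(\eta)$. Then
\[
|\Phi(\zeta)-a(\zeta)W(\zeta)|\le[a]\int|\mathcal K(\zeta,\eta)|\sqrt{d(\zeta,\eta)}\,d\sigma(\eta).
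\]
Both estimates follow on splitting $S$ by the balls $Q(\zeta,2^i/N)$, $i\ge0$, whose measures are at most $C2^{in}N^{-n}$.
\end{proof}

We now describe the main construction. For $k\ge2$ put
\[
N_k=\lceil1/\tau(k^2)\rceil,\qquad b_k=\min\{k^3,G((k-2)^2)\},\qquad\theta_k=k^3e^{-k}.
\]
The sequences $N_k$ and $b_k\ge1$ are non-decreasing, and by \eqref{tau}
\begin{equation}\label{gap}
N_j/N_k\le2e^{j^2-k^2},\qquad j\le k.
\end{equation}
Let $0<m\le1$, $\beta>0$ and $k_0\ge3$. Given homogeneous analytic polynomials $W_k$ of degree $N_k$ with $|W_k|\le1$ on $S$, define functions on $S$ by $X_{k_0}=m$ and
\begin{equation}\label{rec}
a_k=\tfrac12\min(X_k,b_k-X_k),\qquad X_{k+1}=(X_k+a_k\re W_k-\beta k)_+.
\end{equation}
By induction $0\le X_k\le b_k$ and $0\le X_k+a_k\re W_k\le2X_k$. In particular the sets $\{X_k>0\}$ decrease.

One may think of $X_k$ as a martingale which is kept below $b_k$ and pays $\beta k$ at step $k$. The upper bound will give the Hausdorff estimate, and the payments will make our analytic function small. The point is that the payments do not exhaust the mass.

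\begin{lemma}\label{mart}
There is $c_0=c_0(n)>0$ with the following property. Let $k_0$ be large enough in terms of $m,n$, and let $\beta_0\le1$ be small enough in terms of $m,n,k_0$. Suppose that $k_0\le K\le\infty$ and
\[
T=\sum_{k_0\le k<K}\frac k{b_k},\qquad 0<\beta\le\beta_0,\qquad\beta T\le c_0.
\]
Then the $W_k$ can be chosen so that the intersection $E$ of the closures of the sets $\{X_k>0\}$, over the integers $k\in[k_0,K]$, satisfies $M_h(E)\ge cm$. Moreover,
\begin{equation}\label{lip}
[X_{k+1}]\le Ck^3\sqrt{N_k},\qquad[a_k]\le C\theta_k\sqrt{N_k},\qquad\Big|\int a_kW_k\,d\sigma\Big|\le C\theta_k.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: estimates valid for every choice of $W_k$.} We have $[a_k]\le[X_k]/2$, and so $[X_{k+1}]\le\frac32[X_k]+12k^3\sqrt{N_k}$. Iterating and using \eqref{gap}, we get the first two inequalities in \eqref{lip}.

Let $\zeta_0\in S$ and $0<r\le2$, and put $\chi(\zeta)=\min\{1,(2-|\zeta-\zeta_0|/r)_+\}$. We claim that
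\begin{equation}\label{osc}
\Big|\int\chi a_kW_k\,d\sigma\Big|\le C\theta_kr^{2n-1}\qquad\text{if }rN_{k-1}\ge1.
\end{equation}
The rotation $\zeta\mapsto e^{i\pi/N_k}\zeta$ changes the sign of $W_k$. So the left side is at most $\frac12\int|(\chi a_k)(\zeta)-(\chi a_k)(e^{i\pi/N_k}\zeta)|\,d\sigma$. This integrand vanishes outside a set of measure $Cr^{2n-1}$, and it is at most
\[
[a_k]\sqrt{\pi/N_k}+\pi k^3/(rN_k)\le C\theta_k.
\]
This proves \eqref{osc}. The case $r=2$ is the last inequality in \eqref{lip}. Since $X_{k+1}\le X_k+a_k\re W_k$, it follows that $\int X_k\,d\sigma\le2m$ for all $k$, provided $k_0$ is large.

\emph{Step 2: the choice of $W_k$.} Put
\[
I_k=\int\sqrt{X_k}\,d\sigma,\qquad R_k=\int_{\{X_k\le b_k/2\}}\sqrt{X_k}\,d\sigma.
\]
Take $P$ of degree $N_k$ from Lemma \ref{rw}, and let $U$ be a Haar distributed unitary matrix. For each $\zeta\in S$, the variable $\re P(U\zeta)$ has mean $0$ and mean square $\|P\|_2^2/2$. Where $X_k>0$, apply the inequality
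\[
\sqrt{1+x}\le1+x/2-x^2/16,\qquad|x|\le1/2,
\]
to $x=(a_k/X_k)\re P(U\zeta)$. Note that $a_k=X_k/2$ where $X_k\le b_k/2$. Averaging over $U$, we find a matrix for which $W_k=P\circ U$ gives
\begin{equation}\label{lyap}
I_{k+1}\le I_k-cR_k.
\end{equation}

\emph{Step 3: half of the mass remains.} Fix an integer $L\in[k_0,K]$. The sums in this step are over $k_0\le k<L$. From $\int X_k\,d\sigma\le2m$ we get $I_k\le R_k+3m/\sqrt{b_k}$. Multiply \eqref{lyap} by $\sqrt k$ and sum by parts:
\[
c\sum\sqrt k\,R_k\le\sqrt{k_0m}+\sum\frac{I_k}{\sqrt k}
\le\sqrt{k_0m}+\frac1{k_0}\sum\sqrt k\,R_k+3m\sum\frac1k\sqrt{\frac k{b_k}}.
\]
For large $k_0$ the middle term is absorbed by the left side. The Cauchy--Schwarz inequality then gives
\[
\sum\sqrt k\,R_k\le C\big(\sqrt{k_0m}+m\sqrt T\big).
\]
The difference $X_k+a_k\re W_k-X_{k+1}$ is at most $\min(\beta k,2X_k)$. This is at most $2\beta kX_k/b_k$ where $X_k>b_k/2$, and at most $\sqrt{2\beta kX_k}$ elsewhere. Hence
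\[
\int X_L\,d\sigma\ge m-C\sum\theta_k-4m\beta T-C\sqrt{\beta k_0m}-Cm\sqrt{\beta T}\ge\frac m2,
\]
by the choice of $c_0$, $k_0$ and $\beta_0$.

\emph{Step 4: the content.} Let $0<r\le1$, and let $j\ge k_0$ be the least integer with $rN_{j-1}\ge1$. Then $X_k\le g(r)$ for $k_0\le k\le j$. Indeed, this is clear if $j=k_0$. Otherwise $r<1/N_{j-2}\le\tau((j-2)^2)$, and so $b_j\le g(r)$. Applying \eqref{osc} to the steps $k\ge j$, we obtain
\[
\int_{\Delta(\zeta_0,r)}X_L\,d\sigma\le\int\chi X_{\min(j,L)}\,d\sigma+Cr^{2n-1}\sum_{k\ge j}\theta_k\le Ch(r).
\]
By compactness, any cover of $E$ by open caps $\Delta(\zeta_i,t_i)$ covers one of the sets $\{X_L>0\}$. By Step 3, $m/2\le C\sum h(t_i)$.
\end{proof}

\section{The uniqueness theorem and its quantitative form}

We begin with the estimates from which the criterion follows.

\begin{theorem}\label{two}
Let $n\ge1$, $0<p<\infty$ and $0\le\eps\le1$. Let $h$ be a gauge and $\omega$ a modulus.

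{\rm(a)} Assume \eqref{R}. Let $\|f\|_{p,\omega}\le1$ and $M_h(E)\ge m>0$, and suppose that
\[
\liminf_{z\to\zeta,\ z\in\Omega(\zeta)}|f(z)|\le\eps,\qquad\zeta\in E.
\]
Then
\[
|f(z)|\le C_m\exp(-c\,mJ(\eps)),\qquad|z|\le1/2.
\]
In particular, $f\equiv0$ if $\eps=0$ and $J(0)=\infty$.

{\rm(b)} There is $m_0=m_0(n)>0$ such that the following holds for $0<m\le m_0$, provided $J(\eps)<\infty$. There are a compact set $E\subset S$ with $M_h(E)\ge m$ and a function $f\in\Lambda_\omega\cap\mathcal D_\omega$ with $\|f\|_{\Lambda_\omega}\le1$, such that $|f|\le\eps$ on $E$ and
\[
|f(0)|\ge C_m^{-1}\exp(-C\,mJ(\eps)).
\]
\end{theorem}

\begin{proof}
(a) In Lemma \ref{limits} choose $l$, independently of $f$, so that $M_h(Y_l)\le m/2$. Put $E'=E\setminus Y_l$. Then $M_h(E')\ge m/2$ and $|f^*|\le\eps$ on $E'$.

Let $1\le k\le\log(1/\eps)$. A maximal $t_k$-separated subset of $E'$ has at least $m/(2h(t_k))$ points. The caps of radius $t_k/2$ about them are disjoint, so their union has measure at least $cm/G(k)$. On this union $|f_{r_k}|\le(C_l+1)e^{-\delta k}$. By Chebyshev's inequality,
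\[
\sigma\{|f-f_{r_k}|>e^{-\delta k}\}\le e^{-(1-\delta)pk}.
\]
Thus, with $C'=C_l+2$, the boundary values of $f$ satisfy
\[
\sigma\{|f|\le C'e^{-\delta k}\}\ge\frac{cm}{G(k)}-e^{-(1-\delta)pk}.
\]
The sum of $1/G(k)$ over these $k$ is at least $J(\eps)-1$. Therefore
\[
\int\log^+\frac{C'}{|f|}\,d\sigma\ge\delta\sum_{k\ge1}\sigma\{|f|\le C'e^{-\delta k}\}\ge cmJ(\eps)-C_m.
\]
On the other hand, $\int\log^+|f|\,d\sigma\le1/p$. For $|z|\le1/2$ the Poisson kernel lies between two positive constants, and (a) follows.

(b) It is enough to take $0<m\le1$ and obtain $M_h(E)\ge cm$, since $m$ can then be rescaled. Fix a large $k_0=k_0(m,n)$ and the corresponding $\beta_0$. Put
\[
K=\max\big\{k_0,\lceil\sqrt{\log(1/\eps)}\,\rceil\big\},
\]
with $K=\infty$ if $\eps=0$. For $k\ge3$,
\[
\frac k{b_k}\le\frac1{k^2}+3\int_{(k-3)^2}^{(k-2)^2}\frac{dx}{G(x)},
\]
and so $T\le1+3J(\eps)$. Define $\beta$ and $\lambda$ by
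\[
\frac1\beta=\frac T{c_0}+\frac1{\beta_0},\qquad\lambda=\frac{12}\beta.
\]
Then $1\le\lambda\le CJ(\eps)+C_m$. Let $W_k$ and $E$ be given by Lemma \ref{mart}, and let $\Phi_k$ be given by Lemma \ref{kernel} for $a_k$ and $W_k$. By \eqref{lip}, $|\Phi_k-a_kW_k|\le C\theta_k$ on $S$. By the mean value property and \eqref{lip} again, $|\Phi_k(0)|\le C\theta_k$. We take $k_0$ so large that these bounds have sum at most $m/2$. Put
\[
\Psi_k=\exp\Big(-\lambda\Big(2m+\sum_{k_0\le i<k}\Phi_i\Big)\Big),\qquad
v_k=m+\sum_{k_0\le i<k}a_i\re W_i.
\]
Then
\begin{equation}\label{origin}
|\Psi_k(0)|\ge e^{-3\lambda m},\qquad|\Psi_k|\le e^{-\lambda m/2}e^{-\lambda v_k}\quad\text{on }S.
\end{equation}

By \eqref{rec}, the difference $v_k-X_k$ starts at $0$ and is non-decreasing in $k$. Its increment at step $i$ equals $\beta i$ where $X_{i+1}>0$. So if $X_j(\zeta)>0$ and $k\ge j$, then
\[
\lambda v_k(\zeta)\ge12\sum_{k_0\le i<j}i\ge3(j+1)^2-C_m.
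\]
Consequently
\begin{equation}\label{small}
|\Psi_k(\zeta)|\le C_me^{-\lambda m/2}e^{-3(j+1)^2}\qquad\text{if }X_j(\zeta)>0,\ k\ge j.
\end{equation}

Next we show that $\Phi_k$ is small where $\Psi_k$ is not. Fix $k$ and $\zeta\in S$, and let $j$ be the largest index in $[k_0,k]$ with $X_j(\zeta)>0$. We claim that
\begin{equation}\label{tail}
|\Phi_k(\zeta)|+N_k^{-1}|\nabla\Phi_k(\zeta)|\le C\lambda^6k^{21}e^{3(j+1)^2-3k^2}.
\end{equation}
By Lemma \ref{kernel} with $s=0$, the left side is always at most $Ck^3$. This settles the case $j\ge k-1$. Let $j\le k-2$, and let $a_k(\eta)\ne0$. Then $X_{j+2}(\eta)>0$, whence $X_{j+1}(\eta)>\beta/2$. But $X_{j+1}(\zeta)=0$, so \eqref{lip} gives
\[
d(\zeta,\eta)\ge c\beta^2k^{-6}N_j^{-1}.
\]
Now Lemma \ref{kernel} and \eqref{gap} give \eqref{tail}.

Put $F_k=\Psi_{k+1}-\Psi_k$. We have
\[
|F_k|\le\lambda|\Phi_k|\max(|\Psi_k|,|\Psi_{k+1}|),\qquad
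\nabla F_k=-\lambda F_k\sum_{k_0\le i<k}\nabla\Phi_i-\lambda\Psi_{k+1}\nabla\Phi_k,
\]
and $\sum_{k_0\le i<k}|\nabla\Phi_i|\le Ck^4N_k$. Multiplying \eqref{small} by \eqref{tail}, we obtain
\begin{equation}\label{blocks}
|F_k|+N_k^{-1}|\nabla F_k|\le C_m\lambda^8e^{-\lambda m/2}k^{25}e^{-3k^2}\le C_me^{-2k^2}.
\end{equation}
This holds on $S$, and hence on $\overline B$. The last constant does not depend on $\lambda$.

By \eqref{blocks}, and by \eqref{mod} with $s=\tau(k^2)\le2/N_k$,
\[
|F_k(z)-F_k(w)|\le C_me^{-2k^2}\min(1,N_k|z-w|)\le C_me^{-k^2}\omega(|z-w|).
\]
In the same way $1/\omega(1/l)\le e^{k^2}\max(1,2l/N_k)$. Parseval's identity, applied to $F_k$ and its radial derivative, then gives $\|F_k\|_{\mathcal D_\omega}\le C_me^{-k^2}$. Hence
\[
f=\Psi_{k_0}+\sum_{k_0\le k<K}F_k
\]
belongs to $\Lambda_\omega\cap\mathcal D_\omega$, and $\|f\|_{\Lambda_\omega}\le C_m$.

If $K<\infty$, then $f=\Psi_K$, and \eqref{small} and continuity give $|f|\le C_me^{-K^2}\le C_m\eps$ on $E$. If $K=\infty$, then $f=\lim\Psi_k$, and the same estimate gives $f=0$ on $E$. In both cases $|f(0)|\ge e^{-3\lambda m}$ by \eqref{origin}. It remains to divide $f$ by $C_m$.
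\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $n\ge1$ and $0<p<\infty$. Let the gauge $h(t)=t^{2n-1}g(t)$, the modulus $\omega$ and the function $\psi$ satisfy \eqref{R}. Let $\mathcal X$ be any class with $\Lambda_\omega\cap\mathcal D_\omega\subset\mathcal X\subset H^p_\omega$. The following are equivalent.

{\rm(i)} For every sequence $\xi$ with $|\xi_j|\to1$ and $M_h(E_\psi(\xi))>0$, the only $f\in\mathcal X$ with $f(\xi_j)\to0$ is $f\equiv0$.

{\rm(ii)} $\displaystyle\int_0^1\frac{d\omega(t)}{\omega(t)g(t)}=\infty$.

The implication {\rm(i)}$\Rightarrow${\rm(ii)} does not need \eqref{R}.
\end{theorem}

\begin{proof}
If (ii) holds, normalize $f$ and apply Theorem \ref{two}(a) with $\eps=0$ and $E=E_\psi(\xi)$.

If (ii) fails, Theorem \ref{two}(b) gives a nonzero $f\in\mathcal X$, continuous on $\overline B$, which vanishes on a compact set $E$ with $M_h(E)>0$. For each $l\ge1$ take a maximal $2^{-l}$-separated subset of $E$ and multiply its points by $1-2^{-l}$. Arrange all these points in a sequence $\xi$. Since $\psi(t)\ge3t$, we have $E\subset E_\psi(\xi)$. The distance from $\xi_j$ to $E$ tends to zero, so $f(\xi_j)\to0$.
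\end{proof}

For power weights the criterion reads as follows. Here $dV$ is the volume measure.

\begin{theorem}\label{dirichlet}
Let $0<p<\infty$ and $-1<\alpha<p-1$. Let $D^p_\alpha$ be the class of analytic functions in $B$ with $\int_B|\nabla f|^p(1-|z|)^\alpha\,dV<\infty$. Suppose that
\[
\psi(t)^ng(\psi(t))=O(t^{n-\rho})\quad\text{for some }0\le\rho<p-1-\alpha.
\]
Then statement {\rm(i)} of Theorem \ref{main} holds for $D^p_\alpha$ if and only if
\begin{equation}\label{test}
\int_0^1\frac{dt}{t\,g(t)}=\infty.
\end{equation}
\end{theorem}

\begin{proof}
Put $s=(p-1-\alpha)/p\in(0,1)$ and $\omega(t)=t^s$. Then \eqref{R} holds with $\gamma=\rho/s$, and (ii) is \eqref{test}. Let $f\in D^p_\alpha$. The means $\int|\nabla f(r\zeta)|^p\,d\sigma(\zeta)$ increase with $r$, so they are $O((1-r)^{-1-\alpha})$. Also
\[
|f_{1-t/2}(\zeta)-f_{1-t}(\zeta)|\le t\sup_{r\le1-t/2}|\nabla f(r\zeta)|.
\]
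The maximal theorem, applied to the dilated partial derivatives, gives $\|f_{1-t/2}-f_{1-t}\|_p=O(t^s)$. Summing over $t,t/2,t/4,\dots$, we get $f\in H^p_\omega$. So \eqref{test} is sufficient.

If \eqref{test} fails, apply the last assertion of Theorem \ref{main} with $\omega(t)=t$ and $\mathcal X=\Lambda_\omega$. The resulting function has bounded gradient, so it lies in $D^p_\alpha$.
\end{proof}

The theorem of \cite{V} is contained in the case $n=1$, $p=2$, $\psi(t)=3t$, $h(t)=t\log(e/t)$. Indeed, a set of zero content for this gauge has zero content for every $h_1(t)=o(t\log\frac1t)$. For the same class \eqref{dir}, the gauge
\[
h(t)=t\,\log\tfrac1t\,\big(\log\log\tfrac1t\big)^q\qquad(t\text{ small})
\]
gives uniqueness exactly when $q\le1$. This remains so for the tangential regions with $\psi(t)=3t^\beta$, $\alpha<\beta<1$. The modulus $\omega(t)=1/\log(e/t)$ lies beyond all power weights. For it and $\psi(t)=3t$, the function $g(t)=(\log\log\frac1t)^q$, $q\ge0$, gives uniqueness exactly when $q\le1$.

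The bound $p$ for $\gamma$ in \eqref{R} cannot in general be raised. Take $n=1$, $p=2$, $0<\beta<\alpha<1$, and
\[
\omega(t)=t^{(1-\alpha)/2},\qquad g=1,\qquad\psi(t)=3t^\beta.
\]
The inequality in \eqref{R} holds with $\gamma=2(1-\beta)/(1-\alpha)$, which can be arbitrarily close to $2$. For $j\ge2$ let $1-|\xi_j|=j^{-1/\beta}$ and $\arg\xi_j=\sum_{i\le j}1/i$. Then $E_\psi(\xi)$ is the whole circle. But $\sum(1-|\xi_j|)^\alpha<\infty$, and by \cite{SS} this implies that a nonzero function satisfying \eqref{dir} vanishes at all the $\xi_j$.

\section{The de-noising problem}

Suppose that we observe
\[
w_j=f(\xi_j)+\nu_j,\qquad j=1,2,\dots,
\]
where the $\nu_j$ are independent, identically distributed, integrable complex random variables with mean zero. We say that a class can be \emph{restored} if there is a Borel map from sequences $w$ to analytic functions which, for each $f$ in the class, returns $f$ with probability one.

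In \cite{V} this problem is treated by Kakutani's theorem \cite{Ka}, for bounded functions satisfying \eqref{dir} and absolutely continuous noise. We need that theorem only for the negative result, in the following form. For standard complex Gaussian noise, the laws of $w$ for the signals $f$ and $0$ are equivalent if $\sum|f(\xi_j)|^2<\infty$.

\begin{theorem}
{\rm(a)} Assume \eqref{R}, $J(0)=\infty$ and $M_h(E_\psi(\xi))>0$. Then $H^p_\omega$ can be restored, by a map which does not depend on the law of the noise. In particular, $D^p_\alpha$ can be restored if $M_h(E_\psi(\xi))>0$ and the assumptions of Theorem \ref{dirichlet} and \eqref{test} hold.

{\rm(b)} If \eqref{test} fails and the noise is standard Gaussian, there is a sequence with $M_h(E_\psi(\xi))>0$ for which none of the classes $D^p_\alpha$ can be restored.
\end{theorem}

\begin{proof}
(a) The set
\[
E_\psi(\xi)=\bigcap_i\bigcup_{j\ge i}\{\zeta\in S:\xi_j\in\Omega(\zeta),\ |\xi_j-\zeta|<1/i\}
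\]
is a $G_\delta$ set of positive content. By Frostman's lemma for Borel sets \cite[\S II]{C2}, it carries a probability measure $\mu$ with $\mu(\Delta(\zeta,t))\le\mathrm{const}\cdot h(t)$. Hence sets of zero content are $\mu$-null.

For $\zeta\in E_\psi(\xi)$ put $j_0(\zeta)=0$. Let $j_i(\zeta)$ be the least $j>j_{i-1}(\zeta)$ with $\xi_j\in\Omega(\zeta)$ and $|\xi_j-\zeta|<1/i$. These are Borel functions of $\zeta$. Say that $F\in H^p_\omega$ \emph{fits} $w$ if
\[
\lim_{L\to\infty}\frac1L\sum_{i=1}^L\big(w_{j_i(\zeta)}-F(\xi_{j_i(\zeta)})\big)=0\quad\text{for $\mu$-almost all }\zeta.
\]
By the strong law of large numbers for each $\zeta$, and by Fubini's theorem, the true function fits $w$ with probability one.

Suppose that $F_1$ and $F_2$ fit the same $w$. By Lemma \ref{limits}, the limit $(F_1-F_2)^*$ exists $\mu$-almost everywhere, and it must then be zero $\mu$-almost everywhere. So it vanishes on a set of positive content, and $F_1=F_2$ by Theorem \ref{two}(a).

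We assign to $w$ the function which fits it, or $0$ if there is none. Give the analytic functions the topology of locally uniform convergence. The pairs $(w,F)$ such that $F$ fits $w$ form a Borel set with at most one point over each $w$. So our map is Borel by the Lusin--Souslin theorem.

(b) Take $f$ and $\xi$ from the proof of Theorem \ref{main}, with $\omega(t)=t$. There are at most $C2^{l(2n-1)}$ points with $1-|\xi_j|=2^{-l}$, and $|f|\le2^{-l}$ at each of them. The function $F=f^n$ is nonzero and has bounded gradient, and $\sum|F(\xi_j)|^2<\infty$. By Kakutani's theorem, a map which returns $0$ almost surely for the signal $0$ also returns $0$ almost surely for the signal $F$.
\end{proof}

\end{document}
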